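# A Parity Proof of Rapid Mixing for Labeled Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of McShine's theorem on sampling labeled tournaments with a given score vector. If the tournaments have $n$ vertices and $N$ directed 3-cycles, then the lazy chain that reverses a random 3-cycle is within $\epsilon$ of uniform after $3N(\ln n+\ln\epsilon^{-1})$ steps, for every $0<\epsilon<1$. The proof uses counting, parity and the triangle inequality. It needs no coupling lemma, decomposition into cycles or list of configurations. MSC: 60J10, 05C20.

## 1 Introduction

A *tournament* is obtained by directing every edge of a complete graph, and its *score vector* lists the out-degrees of the vertices. Reversing a directed 3-cycle changes no score. One can therefore try to sample a tournament with prescribed scores by reversing random 3-cycles, and the question is how many reversals are needed.

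Kannan, Tetali and Vempala [5] proved a polynomial bound for near-regular score vectors. McShine [8, Theorem 4] proved the bound $O(N(\ln n+\ln\epsilon^{-1}))$ for all score vectors, where $N$ is the number of 3-cycles and $\epsilon$ is the permitted error. Her proof uses the path coupling method of Bubley and Dyer [3]. The only other proof we know is that of Buckland, Kolesnik, Mitchell and Przybyłowski [4], who obtain the result as a special case of a path coupling argument for Coxeter tournaments.

We prove the theorem in full, with the same rate of convergence as in [8], and simplify each of the three steps taken there.

- The diameter of the state space is bounded in [8] by splitting the difference of two tournaments into cycles, reversing each by induction on its length, and counting the moves. We only observe that the difference is not a transitive relation. Any failure of transitivity gives a move that brings one tournament closer to the other.
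- The moves from two adjacent states are paired in [8] by an explicit map, given by a figure with six cases. We count the moves inside each relevant set of four vertices and pair them arbitrarily. Parity shows that the pairing works, without any configuration being examined.
- The construction of a coupling, the path coupling lemma and the coupling lemma are replaced by a single recursion for total variation distance.

The plan of comparing adjacent states comes from [3], and our recursion is the form that path coupling takes when adjacent states never move apart. The pairing is the one McShine found, and the reduction to four vertices is also hers. Such matchings of neighborhoods are standard in the study of Ricci curvature of graphs (see e.g. [7]). Brualdi and Li [2] used parity to show that the graph of moves is bipartite (see also [1]). Our contribution lies in the proofs of Lemmas 1 and 3 and in the direct passage from them to the theorem.

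Section 2 fixes notation, and Section 3 contains the whole proof. No result from the references is assumed.

## 2 Preliminaries on Markov Chains

Let $P$ be the transition matrix of a Markov chain on a finite set $\Omega$, with stationary distribution $\pi$. Write $P^t_X$ for the distribution after $t$ steps from the state $X$. The *total variation norm* of a function $\mu:\Omega\to\mathbb R$ is
$$\|\mu\|=\frac12\sum_{Z\in\Omega}|\mu(Z)|.$$
In this norm, two probability distributions are at distance at most 1. The *mixing time* is
$$\tau(\epsilon)=\min\{t:\ \|P^{t'}_X-\pi\|\le\epsilon\ \text{ for all } X\in\Omega \text{ and } t'\ge t\}.$$

## 3 The Markov Chain on Tournaments

### 3.1 The State Space

Fix a score vector $\mathbf s=(s_1,\dots,s_n)$. Let $\Omega$ be the set of tournaments on $\{1,\dots,n\}$ in which vertex $i$ has out-degree $s_i$ for every $i$. We regard a tournament as a set of arcs and write $uv$ for the arc from $u$ to $v$. All cycles are directed.

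Two states are *adjacent*, written $X\sim Y$, if reversing one 3-cycle turns $X$ into $Y$. This symmetric relation defines the *interchange graph* [2] on $\Omega$.

We use two standard facts. First, three vertices fail to form a 3-cycle exactly when one of them has arcs to both of the others, and such a vertex is unique. Hence [6] the number of 3-cycles in a tournament is determined by its scores:
$$N=N_{\mathbf s}=\binom n3-\sum_i\binom{s_i}2. \tag{1}$$
In particular, every state has $N$ neighbors.

Second, for $X,Y\in\Omega$ the digraph $X\setminus Y$ is *balanced*: each vertex has equal in-degree and out-degree. This holds because reversing its arcs turns $X$ into $Y$ and so changes no score.

The connectivity of the interchange graph goes back to Ryser [9]. The proof below is short because it may move either of the two tournaments.

**Lemma 1** *Any two states $X,Y\in\Omega$ are joined by a path of length at most $|X\setminus Y|\le\binom n2$.*

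**Proof.** We use induction on the size of $D=X\setminus Y$. If $D$ is empty, then $X=Y$. Otherwise $D$, being balanced, contains a cycle, and so is not a transitive relation. Choose $uv,vw\in D$ with $uw\notin D$. The vertices $u,v,w$ are distinct, since $X$ has no loops or opposite arcs.

To say that $uw\notin D$ is to say that $uw\notin X$ or $uw\in Y$. Accordingly, $u\to v\to w\to u$ is a 3-cycle of $X$, or $w\to v\to u\to w$ is a 3-cycle of $Y$. Reverse one such 3-cycle in its own tournament. This removes the disagreements on $\{u,v\}$ and $\{v,w\}$ and creates at most one, on $\{u,w\}$. The induction hypothesis now applies. □

### 3.2 The Markov Chain

At each step the chain stays where it is with probability $1/2$. Otherwise it reverses one of the $N$ 3-cycles of the current tournament, chosen uniformly. Thus $P(X,X)=1/2$, and $P(X,Y)=1/(2N)$ when $X\sim Y$. The matrix $P$ is symmetric, so the uniform distribution $\pi$ on $\Omega$ is stationary.

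If $N=0$, then by Lemma 1 there is only one state, and the mixing time is 0. All other score vectors are covered by the following theorem.

**Theorem 2 (McShine)** *Let $\mathbf s$ be a score vector on $n$ vertices with $N=N_{\mathbf s}\ge1$. For every $X\in\Omega$ and every integer $t\ge1$,*
$$\|P^t_X-\pi\|\le\binom n2\Big(1-\frac1N\Big)^t. \tag{2}$$
*Consequently $\tau(\epsilon)\le 3N(\ln n+\ln\epsilon^{-1})$ for $0<\epsilon<1$.*

### 3.3 The Pairing

**Lemma 3** *If $X\sim Y$, then the neighbors of $X$ can be listed as $Y,X_1,\dots,X_{N-1}$, and those of $Y$ as $X,Y_1,\dots,Y_{N-1}$, so that $X_i\sim Y_i$ for every $i$.*

**Proof.** Let $\Delta$ be the vertex set of the 3-cycle on which $X$ and $Y$ differ. We must pair the other 3-cycles of $X$ with the other 3-cycles of $Y$.

A 3-cycle with at most one vertex in $\Delta$ belongs to both tournaments, and we pair it with itself. After it is reversed in both, they still differ only by the 3-cycle on $\Delta$.

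Each remaining 3-cycle lies in exactly one four-vertex set $K\supset\Delta$. The subtournaments of $X$ and $Y$ on $K$ differ by a 3-cycle, so they have the same scores. By (1) they have equally many 3-cycles. Set aside the one on $\Delta$ in each, and pair the rest arbitrarily.

Let $X'$ and $Y'$ be the neighbors of $X$ and $Y$ given by such a pair. The walk
$$X'\sim X\sim Y\sim Y'$$
makes nine arc reversals, all inside $K$. So $X'\setminus Y'$ is a balanced digraph on $K$ with an odd number of arcs. Each vertex meets an even number of these arcs and at most three, hence zero or two. As there are only four vertices, the arcs form a single cycle of length 3 or 4. The length is odd, so $X'\sim Y'$. □

**Proof of Theorem 2.** Put $\delta_t=\max_{X\sim Y}\|P^t_X-P^t_Y\|$. Take $X\sim Y$ and list their neighbors as in Lemma 3. Conditioning on the first step gives
$$2N\,P^{t+1}_X=N\,P^t_X+P^t_Y+\sum_{i=1}^{N-1}P^t_{X_i}.$$
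Subtracting the corresponding identity for $Y$, we get
$$2N\,\big(P^{t+1}_X-P^{t+1}_Y\big)=(N-1)\big(P^t_X-P^t_Y\big)+\sum_{i=1}^{N-1}\big(P^t_{X_i}-P^t_{Y_i}\big).$$
Each difference of distributions on the right has norm at most $\delta_t$, so $2N\delta_{t+1}\le(2N-2)\delta_t$. Since $\delta_0=1$, it follows that $\delta_t\le(1-1/N)^t$.

Now let $X$ and $Y$ be arbitrary states. The triangle inequality along the path from Lemma 1 gives $\|P^t_X-P^t_Y\|\le\binom n2\delta_t$. Since $\pi=\sum_Y\pi(Y)P^t_Y$, averaging over $Y$ proves (2).

Finally, the right side of (2) is at most $\frac12n^2e^{-t/N}$. Therefore
$$\tau(\epsilon)\le\big\lceil N\big(2\ln n+\ln\tfrac1{2\epsilon}\big)\big\rceil\le3N(\ln n+\ln\epsilon^{-1}),$$
where the rounding is absorbed because $N\ge1$ forces $n\ge3$, and hence $N\ln n>1$. □

**Remark 1.** The scores have mean $(n-1)/2$, so (1) and convexity give $N\le n(n^2-1)/24$. For fixed $\epsilon$ the mixing time is therefore $O(n^3\log n)$, uniformly over all score vectors, as in [8].
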